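# Optimal Data Attribution via Two Rounds of Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many models must be trained to estimate the Shapley or Banzhaf values of all $N$ training points to $L_2$ error $\varepsilon$. The answer depends on the *variation* $V$ of the utility, which for the Shapley value is the expected total variation of the learning curve. We give an estimator that trains $\tilde O(V^2\varepsilon^{-2}\log N)$ models in two parallel rounds. It assumes neither sparsity nor monotonicity, and it extends to other average marginal effects and to noisy training. Two lower bounds complete the picture. With any number $r\ge2$ of rounds, the optimal cost is $\tilde\Theta(\min\{V^2,N\}/\varepsilon^2)$. With one round it is $\tilde\Theta(\min\{V^2/\varepsilon^2,N\}/\varepsilon^2)$, even without noise. For constant $V$ and $\varepsilon\asymp N^{-1/2}$, a second round therefore reduces the cost from about $N^2$ trainings to about $N$.

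## 1 Introduction

Data attribution asks how much each training point contributed to a model's behavior. The most direct way to find out is to retrain on subsets of the data and compare the outcomes. The Shapley value (SV), the Banzhaf value, and more generally the average marginal effect (AME) of Lin et al. (2022) are all defined through such comparisons. Each subset costs a training run, so the central question is how many subsets are needed.

For arbitrary bounded utilities, the best known bound is $O(N/\varepsilon^2)$ (Chen et al., 2025; Li et al., 2026). Lin et al. (2022) replace $N$ by $k\log N$ when only $k$ values are nonzero, and their $L_2$ guarantee for the SV also requires that adding data never hurts. These estimators choose all their subsets before seeing any outcome. Experiments suggest that choosing them adaptively can help (Rundel et al., 2026), which raises the questions of when, by how much, and with how many rounds.

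In this paper we answer these questions in the minimax sense. The relevant parameter is the variation: the sum over points of the expected *absolute* marginal effect. For the SV it is at most $1$ for monotone utilities, at most $2$ for submodular ones, and $O(\log N)$ for nearest-neighbor rules and stable learners. For utilities of variation at most $V$, the optimal numbers of trainings are as follows.

| Rounds | All regimes | $N\ge (V/\varepsilon)^3$ |
|---|---|---|
| one | $\min\{V^2/\varepsilon^2,N\}/\varepsilon^2$ | $V^2\varepsilon^{-4}\log N$ |
| two or more | $\min\{V^2,N\}/\varepsilon^2$ | $V^2\varepsilon^{-2}\log N$ |

Theorem 4.1 specifies the omitted logarithmic factors. The gap is largest at the accuracy that data valuation requires. When a unit of utility is shared among $N$ points, values are of order $1/N$, and resolving them takes $\varepsilon\asymp N^{-1/2}$. For constant $V$, every design fixed in advance then needs $\tilde\Omega(N^2)$ trainings, while two rounds need $\tilde O(N)$.

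Our contributions are:

- A two-round AME estimator whose cost is governed by the variation, with no other structural assumption (§3).
- A matching lower bound against all adaptive estimators (§4).
- A tight lower bound against all one-round estimators, however their subsets are correlated and their outcomes are processed. The gap persists for noiseless monotone utilities (§4).

## 2 The Variation of a Utility

### 2.1 Notations

We identify subsets of the training set with vectors $x\in\{0,1\}^N$. The utility $U(x)\in[0,1]$ is the expected score of a model trained on $x$. A *query* at $x$ returns an independent $Y\in[0,1]$, whose law depends only on $x$, with
$$\mathbb EY=U(x),\qquad \mathbb E|Y-U(x)|\le\sigma .$$
We may take $\sigma\le1/2$, and $\sigma=0$ is the noiseless case. An $r$-round estimator submits $r$ batches of queries, each chosen after seeing the answers to the earlier ones.

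Let $x^{i\to b}$ be $x$ with coordinate $i$ set to $b$, and let $\partial_iU(x)=U(x^{i\to1})-U(x^{i\to0})$. Let $\mu_p$ include each point independently with probability $p$. Logarithms are natural unless indicated, and $c,C$ are positive absolute constants.

We state guarantees with success probability $2/3$. To reach $1-\delta$, run $O(\log(1/\delta))$ copies in parallel and return an output within $2\varepsilon$ of a majority of the outputs. The error is then at most $3\varepsilon$.

### 2.2 Defining the Variation

For a distribution $\mathcal P$ on $(0,1)$, the AME vector $\phi$ and the *variation* $\mathcal V$ are
$$\phi_i=\mathbb E_{p\sim\mathcal P}\,\mathbb E_{x\sim\mu_p}\,\partial_iU(x),\qquad \mathcal V(U)=\sum_{i=1}^N\mathbb E_{p\sim\mathcal P}\,\mathbb E_{x\sim\mu_p}|\partial_iU(x)| .$$
Clearly $\|\phi\|_1\le\mathcal V(U)\le N$. The point mass at $1/2$ gives the Banzhaf value, and for Boolean $U$ the variation is then the total influence.

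Following the $p$-featurization of Lin et al. (2022), put
$$v=\mathbb E_{\mathcal P}\frac1{p(1-p)}\ge4,\qquad \mathcal W(dp)=\frac{\mathcal P(dp)}{v\,p(1-p)}\quad\text{when }v<\infty .$$

Under any product measure with marginals $p_i$, we have $\mathbb E[(x_i-p_i)F]=p_i(1-p_i)\,\mathbb E\,\partial_iF$. Bessel's inequality therefore gives
$$\sum_ip_i(1-p_i)(\mathbb E\,\partial_iF)^2\le\operatorname{Var}F. \tag{1}$$

### 2.3 Connection to the Shapley Value

The choice $\mathcal P=\mathrm{Uni}(0,1)$ gives the SV (Owen, 1972). If $S_j$ consists of the first $j$ points in a uniformly random order, then
$$\mathcal V(U)=\mathbb E\sum_{j=1}^N|U(S_j)-U(S_{j-1})| .$$

**Proposition 2.1.** *For $\mathcal P=\mathrm{Uni}(0,1)$:*

1. *If $U$ is monotone, then $\mathcal V(U)\le1$.*
2. *If $U$ is submodular, then $\mathcal V(U)\le2$.*
3. *If deleting a uniformly random element of any nonempty $S$ changes $U$ by at most $d/|S|$ in expected absolute value, then $\mathcal V(U)\le d(1+\log N)$.*

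*Proof.* In the first case the sum telescopes. In the second, fix an order and let $P$ be the set of points with positive increments. By submodularity these increments sum to at most $U(P)-U(\emptyset)\le1-U(\emptyset)$. All increments sum to $U([N])-U(\emptyset)$, so the negative ones have total size at most $1$. In the third case, the last point of $S_j$ is uniform given $S_j$, so the $j$th term has mean at most $d/j$. ∎

The third case covers $d$-nearest-neighbor predictions with fixed tie-breaking, and learners with $O(1/|S|)$ stability. Since $\mathcal V$ is convex, these bounds survive averaging over a test set.

## 3 Efficient Two-Round AME Estimator

Consider an unbiased estimator that samples one marginal effect $\partial_iU(x)$ and reweights it. Its expected norm is $\mathcal V(U)$, so its second moment is at least $\mathcal V(U)^2$. Attaining this bound requires sampling in proportion to the unknown quantities $|\partial_iU(x)|$. We show that two rounds achieve the corresponding rate without this knowledge.

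**Theorem 3.1.** *Let $v<\infty$, $V\ge\max\{\mathcal V(U),v\}$ and $0<\varepsilon\le1$. Algorithm 1 uses two rounds and at most*
$$C\,\frac{V^2}{\varepsilon^2}\Big(1+\frac{\sigma vV}{\varepsilon^2}\Big)\log(2N)\,\log^5\frac V\varepsilon$$
*queries. With probability at least $2/3$, its output satisfies $\|\hat\phi-\phi\|_2\le\varepsilon$.*

### 3.1 A Multiscale Estimator for the AME

The first round tests whether the outcome at a random subset changes when a fraction $\eta$ of the coordinates is resampled. Ignoring logarithms and $v$, this happens with probability $O(V\eta)$. When it does, the second round examines the neighbors of that subset all at once, with $O(1/\eta)$ pooled queries. Only $O(1/\eta)$ neighbors can respond strongly. The factors of $\eta$ cancel in both the cost and the variance, and a telescoping sum over scales removes the bias.

**Profiles.** Fix $p$ and a threshold $t\in[0,1]$. Let $\mathcal K_\eta(x)$ be the law obtained by resampling each coordinate of $x$ from $\mathrm{Bernoulli}(p)$, independently with probability $\eta$. A *bit at $(x,\eta)$* is $\mathbf 1\{Y>t\}$, where $Y$ answers a query drawn from $\mathcal K_\eta(x)$.

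Put $\eta_l=2^{-l}$. For $1\le l\le J$, a *level-$l$ profile of $x$* consists of $2R$ independent bits: $R$ *fine* bits at $(x,\eta_l)$ and $R$ *coarse* bits at $(x,\eta_{l-1})$. It is *mixed* if these $2R$ bits are not all equal.

For profiles $A,A'$, let $d_f$ be the mean of the fine bits of $A'$ minus that of $A$. Define $d_c$ likewise from the coarse bits. With $\psi(d)=d\,\mathbf 1\{|d|=1\}$, set
$$\Gamma_l(A,A')=\begin{cases}\psi(d_f)-\psi(d_c),&l<J,\\ d_f-\psi(d_c),&l=J.\end{cases}$$
Then $\Gamma_l$ is antisymmetric and $|\Gamma_l|\le2$. If neither profile is mixed, then $d_f=d_c\in\{0,\pm1\}$ and $\Gamma_l=0$.

**Parameters.** Let $J$ be the largest integer with $2^J\le\min\{V^2/\varepsilon^2,\ V/(\sigma v)\}$, reading $V/0$ as $\infty$. Our assumptions give $J\ge1$. For a large constant $C_1$, put
$$R=4J,\qquad T=\Big\lceil C_1\frac{vV}{\varepsilon^2}J^2\Big(1+\frac{\sigma vV}{\varepsilon^2}\Big)\log(2N)\Big\rceil,\qquad\lambda=\frac{\varepsilon^2}{8V}.$$
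Let $\operatorname{soft}_\lambda$ apply $z\mapsto\operatorname{sign}(z)(|z|-\lambda)_+$ to each coordinate.

> **Algorithm 1: Two-round estimation**
>
> 1. For each $l=1,\dots,J$, run $T$ independent copies of probe$(l)$, all in parallel.
> 2. Let $\bar Z$ be the sum of all outputs divided by $T(1-\eta_J)$.
> 3. Return $\hat\phi=\operatorname{soft}_\lambda(\bar Z)$.
>
> **Function probe$(l)$**
>
> 1. Draw $p\sim\mathcal W$. Given $p$, independently draw $x\sim\mu_p$, $b\sim\mathrm{Bernoulli}(p)$ and $t\sim\mathrm{Uni}(0,1)$.
> 2. *Round one.* Obtain a level-$l$ profile $A$ of $x$. If it is not mixed, return $0$.
> 3. *Round two.* Using Lemma 3.2, obtain a level-$l$ profile $A_i$ of $x^{i\to b}$ for every $i$ with $x_i\ne b$.
> 4. Return $Z$, where $Z_i=0$ if $x_i=b$, and otherwise
> $$Z_i=\frac{v\,(b-x_i)\,\Gamma_l(A,A_i)}{1+\mathbf 1\{A_i\text{ is mixed}\}}.$$

**Pooling the neighbors.** Let $q=p$ if $b=1$ and $q=1-p$ otherwise. Given $p$, the variable $b$ is independent of $(x,t,A)$, and $\mathbb E[1/q\mid p]=2$.

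**Lemma 3.2.** *Given $(p,x,b,t)$, one batch of at most $3R/(\eta_lq)$ queries produces all the $A_i$. Each has exactly the law of a level-$l$ profile of $x^{i\to b}$ and is independent of $A$.*

*Proof.* It suffices to produce one bit at $(x^{i\to b},\eta)$ for every $i$ with $x_i\neq b$ using at most $2/(\eta q)$ queries, and then to repeat independently. For $\eta=1$, one query from $\mu_p$ serves every $i$.

For $\eta\le1/2$, cover the circle $\mathbb R/\mathbb Z$ by $\lceil1/(\eta q)\rceil$ consecutive half-open arcs of length $\eta q$. Give each $j$ with $x_j\ne b$ an independent uniform position $u_j$. For each arc, form one query from $x$ as follows. A coordinate with $x_j\ne b$ is flipped exactly when $u_j$ lies in the arc. A coordinate with $x_j=b$ is flipped independently with probability $\eta(1-q)$.

With probability $1-\eta(1-q)$, assign to $i$ the first arc containing $u_i$. Otherwise assign the first arc missing $u_i$, which exists because the first two arcs are disjoint. This choice is independent of the randomness of all other coordinates. The assigned query thus has law $\mathcal K_\eta(x^{i\to b})$. ∎

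Profiles of different neighbors may be dependent, which the analysis allows. In the analysis, we imagine that the $A_i$ are generated even when $A$ is not mixed.

**Proposition 3.3.** $\mathbb E\bar Z=\phi$.

*Proof.* Fix $i$ and $l$, and condition on $p,t,x_{-i}$. Let $A^0,A^1$ be independent profiles of $x^{i\to0},x^{i\to1}$, and let $m_0,m_1$ indicate whether they are mixed. Each of the cases $(x_i,b)=(0,1)$ and $(1,0)$ has probability $p(1-p)$. By antisymmetry, the conditional mean of $Z_i$ is
$$v\,p(1-p)\,\mathbb E\Big[\Gamma_l(A^0,A^1)\Big(\frac{m_0}{1+m_1}+\frac{m_1}{1+m_0}\Big)\Big].$$
The inner factor equals $1$ unless $m_0=m_1=0$, in which case $\Gamma_l=0$. The factor $v\,p(1-p)$ converts $\mathcal W$ to $\mathcal P$. Hence $\mathbb EZ_i=\mathbb E\,\Gamma_l(A^0,A^1)$ with $p\sim\mathcal P$.

Let $d_\eta$ be the difference of the two empirical means at scale $\eta$. Summing over $l$ telescopes to $\mathbb Ed_{\eta_J}-\mathbb E\psi(d_{\eta_0})$. At scale $\eta_0=1$ both endpoints have the same query law, so the second term vanishes by symmetry. For the first term, averaging a bit over $t$ and the noise gives the utility of its query. Resampling leaves coordinate $i$ untouched with probability $1-\eta_J$ and preserves the law of the others. So $\mathbb Ed_{\eta_J}=(1-\eta_J)\phi_i$. ∎

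**Few probes reach round two.** Let $\pi_l$ be the probability that $A$ is mixed in probe$(l)$.

**Lemma 3.4.** $\pi_l\le8R\eta_lV/v$.

*Proof.* Let $x'\sim\mathcal K_\eta(x)$, and change $x$ into $x'$ one coordinate at a time. Given $p$, coordinate $i$ changes with probability $2\eta p(1-p)$. At that step the other coordinates are independent $\mathrm{Bernoulli}(p)$ variables, independent of this change. Averaging over $p\sim\mathcal W$ gives
$$\mathbb E|U(x')-U(x)|\le2\eta V/v .$$
Since $t$ is uniform, a bit at $(x,\eta)$ differs from $\mathbf 1\{U(x)>t\}$ with probability $\mathbb E|Y-U(x)|\le\sigma+2\eta V/v$. A union bound gives $\pi_l\le R(2\sigma+6\eta_lV/v)$. Finally, $\sigma\le\eta_JV/v$ by the choice of $J$. ∎

**Few neighbors respond strongly.**

**Lemma 3.5.** *There is a set $\mathcal H$, determined by $(l,p,x,b,t)$, with $|\mathcal H|\le2/(\eta_lq)$ and the following property. If $l<J$ and $i\notin\mathcal H$, then $\Pr(Z_i\ne0\mid p,x,b,t)\le4(9/16)^R$.*

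*Proof.* Let $F(y)\in[0,1]$ be the probability that a query at $y$ returns more than $t$. Fix $\eta$, and consider the indices with $x_i\ne b$. Let $a$ and $a_i$ be the means of bits at $(x,\eta)$ and $(x^{i\to b},\eta)$. The two query laws differ only in coordinate $i$, so
$$|a_i-a|=(1-\eta)\,\big|\mathbb E_{\mathcal K_\eta(x)}\partial_iF\big| .$$
Under $\mathcal K_\eta(x)$, this coordinate has variance $\eta q(1-\eta q)$. By (1),
$$\sum_{i:\,x_i\ne b}(a_i-a)^2\le\frac{(1-\eta)^2}{4\eta q(1-\eta q)}\le\frac1{4\eta q}.$$
Thus at most $1/(\eta q)$ indices have $|a_i-a|>1/2$. Let $\mathcal H$ collect these indices for $\eta=\eta_l$ and $\eta=\eta_{l-1}$.

For any other index, at either scale,
$$\Pr(|d_\eta|=1)=(a(1-a_i))^R+(a_i(1-a))^R\le2(9/16)^R,$$
because the two factors in each product sum to at most $3/2$. For $l<J$, a nonzero $Z_i$ requires $|d_f|=1$ or $|d_c|=1$. ∎

The last ingredient is a standard property of soft thresholding (cf. Donoho & Johnstone, 1994). If $\|g\|_\infty\le\lambda$, then
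$$\|\operatorname{soft}_\lambda(\phi+e+g)-\phi\|_2\le\|e\|_2+\sqrt{2\lambda\|\phi\|_1}. \tag{2}$$
Indeed, $\operatorname{soft}_\lambda$ is $1$-Lipschitz, and $|\operatorname{soft}_\lambda(\phi_i+g_i)-\phi_i|\le\min\{|\phi_i|,2\lambda\}$.

*Proof of Theorem 3.1.* Split each probe's output into its coordinates inside and outside its set $\mathcal H$, and center both parts. By Proposition 3.3, this gives $\bar Z=\phi+e+g$, where $e$ collects the inside parts and $g$ the outside parts. Each is a sum of independent centered vectors.

We have $|Z_i|\le2v$, and $Z=0$ unless $A$ is mixed. Lemmas 3.4 and 3.5 give
$$\mathbb E\|Z\mathbf 1_{\mathcal H}\|_2^2\le4v^2\cdot\frac{2}{\eta_l}\cdot2\pi_l\le128RvV .$$
So $\mathbb E\|e\|_2^2\le CJ^2vV/T$. For large $C_1$, we get $\|e\|_2\le\varepsilon/2$ with probability at least $0.9$.

The summands of $g_i$ are bounded by $8v/T$. Since $R=4J$, we have $4J(9/16)^R\le2^{-J}$, and hence
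$$\operatorname{Var}g_i\le\frac{16v^2}{T}\Big(4J(9/16)^R+\pi_J\Big)\le\frac{CvVJ}{2^JT}.$$
Bernstein's inequality gives
$$\Pr(|g_i|>\lambda)\le2\exp\Big(-c\min\Big\{\frac{\lambda^22^JT}{vVJ},\frac{\lambda T}{v}\Big\}\Big).$$
By the choice of $J$, we have $2^J\ge\frac12(V^2/\varepsilon^2)/(1+\sigma vV/\varepsilon^2)$. Both terms in the minimum are therefore at least $cC_1\log(2N)$. For large $C_1$, we get $\|g\|_\infty\le\lambda$ with probability at least $0.9$. On these two events, (2) bounds the error by $\varepsilon$.

By Lemmas 3.2 and 3.4, the expected number of queries is at most
$$T\sum_{l=1}^J\Big(2R+\frac{6R\pi_l}{\eta_l}\Big)\le50\,TJR^2\,\frac Vv .$$
The total is known after round one. We abort if it exceeds ten times this bound, which has probability at most $0.1$. Substituting $T$, $R$ and $J=O(\log(V/\varepsilon))$ finishes the proof. ∎

### 3.2 Efficient SV Estimator

Theorem 3.1 applies directly to the Banzhaf value, where $v=4$, and to Beta-Shapley values with both parameters above $1$ (Kwon & Zou, 2022). For the SV, $v=\infty$. We truncate the range of $p$, as Lin et al. (2022) do. Inequality (1) controls the resulting $L_2$ bias without monotonicity.

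**Lemma 3.6.** *Let $\phi^\gamma$ be the AME for $\mathrm{Uni}(\gamma,1-\gamma)$, where $0<\gamma\le1/4$. Then $\|\mathrm{SV}-(1-2\gamma)\phi^\gamma\|_2\le\pi\sqrt\gamma$. This distribution has $v=O(\log(1/\gamma))$, and its variation is at most twice the variation under $\mathrm{Uni}(0,1)$.*

*Proof.* By (1), the vector $(\mathbb E_{\mu_p}\partial_iU)_i$ has norm at most $1/(2\sqrt{p(1-p)})$. Integrating over the two omitted intervals gives $2\arcsin\sqrt\gamma\le\pi\sqrt\gamma$. The other claims hold because the truncated density is at most $2$ and is supported on $[\gamma,1-\gamma]$. ∎

**Corollary 3.7.** *Let $V\ge1$ bound the variation under $\mathrm{Uni}(0,1)$, and let $\varepsilon\le1/2$. The SV can be estimated to $L_2$ error $\varepsilon$ in two rounds with*
$$\Big(\frac{V^2}{\varepsilon^2}+\frac{\sigma V^3}{\varepsilon^4}\Big)\log(2N)\cdot\operatorname{polylog}(V/\varepsilon)$$
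*queries.*

*Proof.* Take $\gamma=(\varepsilon/2\pi)^2$. Apply Theorem 3.1 to $\phi^\gamma$ with accuracy $\varepsilon/2$ and bound $\max\{2V,v\}$, and multiply the output by $1-2\gamma$. ∎

## 4 Optimality and the Number of Rounds

In this section $\sigma=0$. Let $M_r(N,V,\varepsilon)$ be the smallest query budget of an $r$-round estimator that has $L_2$ error at most $\varepsilon$, with probability at least $2/3$, for every $U$ with $\mathcal V(U)\le V$. We write $M_\infty$ when the number of rounds is unrestricted.

**Theorem 4.1.** *There are absolute constants $\varepsilon_0,C_0>0$ such that the following holds for both the Shapley and Banzhaf values. Let $V\ge1$, $0<\varepsilon\le\varepsilon_0$ and $N\ge C_0\log(1/\varepsilon)$.*

*(a) Up to factors polynomial in $\log(N/\varepsilon)$,*
$$M_\infty\asymp M_2\asymp\frac{\min\{V^2,N\}}{\varepsilon^2},\qquad M_1\asymp\frac{\min\{V^2/\varepsilon^2,N\}}{\varepsilon^2}.$$

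*(b) If $N\ge(V/\varepsilon)^3$, then $M_\infty\asymp M_2\asymp V^2\varepsilon^{-2}\log N$ up to factors polynomial in $\log(V/\varepsilon)$. Also $M_1\asymp V^2\varepsilon^{-4}\log N$ up to factors polynomial in $\log(V/\varepsilon)$ and $\log\log N$.*

*(c) For $V=1$, the lower bounds hold even if $U$ is promised to be monotone.*

*Proof.* For one round, draw $p\sim\mathcal W$ and $x\sim\mu_p$, and put $Z_i=v(x_i-p)U(x)$. Then $\mathbb EZ_i=\phi_i$, $|Z_i|\le v$ and $\mathbb EZ_i^2\le v$. The average of $O(vN/\varepsilon^2)$ copies has error at most $\varepsilon$ with probability $2/3$. By Hoeffding's inequality and (2), so does the soft-thresholded average of $O(v^2V^2\varepsilon^{-4}\log(2N))$ copies. Lemma 3.6 transfers both bounds to the SV. Together with Theorem 3.1 and Corollary 3.7, this proves all the upper bounds. The lower bounds are proved in Appendices A–C. ∎

The one-round lower bound is the delicate part. Without noise, a design could try to cancel unwanted effects by comparing nearly identical subsets. We prevent this by adding a monotone random function that fluctuates at every scale, and then rounding the utility. Nearby queries are informative only when they lie close to a rounding boundary, and a design fixed in advance cannot know where the boundaries are.

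**Corollary 4.2.** *Let $\varepsilon\le\varepsilon_0$ and $C_0\log(1/\varepsilon)\le k\le\min\{N,\varepsilon^{-2}\}$. For noiseless monotone utilities with $k$-sparse SV, one round requires $k\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$ queries. Two rounds need only $\varepsilon^{-2}\log N\cdot\operatorname{polylog}(1/\varepsilon)$.*

*Proof.* Apply Theorem 4.1(a,c) to $k$ points, and add $N-k$ points that have no effect. The upper bound follows from Proposition 2.1 and Corollary 3.7. ∎

In this range, the factor $k$ in the setting of Lin et al. (2022) is therefore the price of training all submodels in advance.

**Scope.** Our second round depends on the behavior being explained, whereas models trained in advance can be reused for later queries. We do not claim that the logarithmic factors or the dependence on $\sigma$ are optimal. Without monotonicity, sparsity does not imply small variation, so sparse estimators remain complementary to ours. We report no experiments, and the size of $\mathcal V$ for a given deep learning pipeline is an empirical question.

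## 5 Related Work

The closest work on attribution is that of Lin et al. (2022), from whom we take the AME, the reweighting $\mathcal W$ and the truncation of $p$. They improve on the sparse estimator of Jia et al. (2019). For bounded utilities, Li & Yu (2024), Chen et al. (2025) and Li et al. (2026) obtain rates linear or nearly linear in $N$. Musco & Witter (2025) give a guarantee that depends on a regression residual. These methods choose their subsets non-adaptively, as do plain permutation sampling and KernelSHAP (Lundberg & Lee, 2017), so our one-round lower bound applies to all of them. Liu et al. (2026) study the first-order efficiency of Monte Carlo estimators. Rundel et al. (2026) choose subsets adaptively using Gaussian processes and report empirical gains. Uribarri & Matakos (2026) prove lower bounds for exact computation in terms of interaction order.

Several ingredients come from the study of Boolean functions. Binary search for an influential edge is standard (Belovs & Blais, 2016). For a monotone game, such a search along a random order samples a pivotal point in $O(\log N)$ rounds, and we do not claim that observation. For non-monotone utilities, effects of opposite sign can hide each other from the search. Chakrabarty & Seshadhri (2018) test monotonicity in time governed by total influence, and their bound on "non-sticky" vertices is a close analogue of Lemma 3.4. Ron et al. (2011) estimate the total influence itself, and Blanc et al. (2022) estimate individual influences in $L_\infty$. Random pooling of coordinates is familiar from group testing and junta testing (Fischer et al., 2004).

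Telescoping across scales is the principle of multilevel Monte Carlo (Giles, 2008). The one-round barrier resembles the quadratic lower bound for fingerprinting codes (Tardos, 2008), where the adversary may randomize its answers. Here all answers must come from one fixed function of small variation.

## A A Hard Family of Utilities

Suppose an estimator meets the definition of $M_r$ with budget $M$. Amplify it as in §2.1. It then makes $Q=O(M)$ queries in the same number of rounds, and has error at most $3\varepsilon$ except with probability $10^{-5}$. Throughout, $\varepsilon_0$ is sufficiently small and $C_0$ is sufficiently large. The notation of §3.1 is not used in the appendices.

### A.1 Construction

Let $m$ be the least even integer with $\binom m{m/2}\ge50/\varepsilon^2$. Then $m=\Theta(\log(1/\varepsilon))$ and $m\le N/2$. Set
$$J=\lceil2\log_2(1/\varepsilon)\rceil,\qquad B=J+6,\qquad D=10^6Bm,\qquad\Lambda=\log(Q/\varepsilon),$$
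$$\rho_0=600(m+1)D\varepsilon=\Theta\big(\varepsilon\log^3(1/\varepsilon)\big).$$
Positive integers $G,k,s$ and a real number $\rho$ are *admissible* if
$$s\ge2,\qquad n:=ks\le N/2,\qquad\rho_0\sqrt G\le\rho\le1/100,\qquad\rho\sqrt k\le V. \tag{3}$$
Put $\alpha=\rho/\sqrt k$, so that $\alpha k\le V$. The utility will depend on $m$ address coordinates $a$ and $n$ signal coordinates $x$. The remaining points have no effect. All random choices below are independent.

**Addresses.** Take $G$ disjoint groups of addresses of weight $m/2$, all of equal size, whose union $\mathcal A$ contains at least half of all such addresses. This is possible because $G\le\varepsilon^{-2}$.

**Signals.** Split $[n]$ into blocks $I_1,\dots,I_k$ of size $s$. For each group $g$ and block $j$, draw $\omega_{gj}$ uniformly from $I_j$. With $\mathbf e_i$ the standard basis vectors, put
$$\theta^g=\alpha\sum_{j=1}^k\Big(\mathbf e_{\omega_{gj}}-\frac1s\mathbf 1_{I_j}\Big),\qquad h_g(x)=\operatorname{clip}_{[-1,1]}\langle\theta^g,x\rangle .$$
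The vector $\theta^g$ has expectation zero, and its coordinates sum to zero. Its $L_2$ norm is nonrandom and at most $\rho$, and $\|\theta^g\|_1\le2V$.

**Mask.** Draw $i_1,\dots,i_{2^J}$ uniformly from $[n]$, with replacement. For each $a\in\mathcal A$, each $0\le l\le J$ and each $y\in\{0,1\}^{2^l}$, draw a centered Gaussian $\zeta(a,l,y)$ of variance $1/(64\Lambda)$. Let $\xi$ be $\zeta$ clipped to $[-1/2,1/2]$. Define
$$L(x)=\frac{|x|}n+\sum_{l=0}^J2^{-l}\sum_{j\le2^l}x_{i_j},\qquad w_a(x)=\sum_{l=0}^J2^{-l}\,\xi\big(a,l,(x_{i_j})_{j\le2^l}\big),$$
where $|\cdot|$ counts the nonzero coordinates of a vector. Then $0\le L\le J+2$ and $|w_a(x)|\le1$.

**Utility.** For $a$ in group $g$, draw $\tau_a$ uniformly from $[0,1)$ and put
$$f_a(x)=\big\lfloor2+h_g(x)+L(x)+w_a(x)+\tau_a\big\rfloor\in\{0,\dots,B\}.$$
Set $f_a=0$ for $a\notin\mathcal A$, and
$$U(a,x)=\frac{B|a|+f_a(x)}{D}\in[0,1].$$

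**Lemma A.1.** *We have $\Pr(\mathcal V(U)>V)\le10^{-5}$. If $V=1$, then $U$ is always monotone.*

*Proof.* Every marginal effect of an address coordinate lies in $[0,2B/D]$. Changing a signal coordinate $i$ affects the level-$l$ term of $w_a$ only if $i\in\{i_1,\dots,i_{2^l}\}$, and then by at most $2^{-l}$. Thus $\sum_i|\partial_iw_a|\le J+1$.

Since $\mathbb E_\tau|\lfloor u+\tau\rfloor-\lfloor u'+\tau\rfloor|=|u-u'|$, every $(a,x)$ satisfies
$$\mathbb E\sum_i|\partial_if_a(x)|\le2V+(J+2)+(J+1).$$
Hence $\mathbb E\mathcal V(U)\le(2Bm+2V+2B)/D\le4\cdot10^{-6}V$, and Markov's inequality gives the first claim.

If $V=1$, adding a signal point lowers $h_g$ by at most $\alpha/s=\alpha k/n\le1/n$. The first term of $L$ compensates for this. Any decrease in the level-$l$ term of $w_a$ is compensated by the level-$l$ term of $L$. ∎

### A.2 Accurate Estimation Requires Information

Let $\mathbf Y$ be the sequence of answers. Let $\Xi$ consist of the estimator's random coins and the indices $(i_j)$. It is independent of $\omega$.

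**Lemma A.2.** *For admissible parameters, the mutual information satisfies $I(\omega;\mathbf Y\mid\Xi)\ge\frac1{12}Gk\log s$.*

*Proof.* Put $\bar\theta=G^{-1}\sum_g\theta^g$ and $\beta=\rho/\sqrt G\ge\rho_0$. We first construct from $(\mathbf Y,\Xi)$ an estimate of $\bar\theta$ with root mean squared error below $\beta/4$. We then show that this is impossible with less information than claimed.

*Step 1: the values determine $\bar\theta$ approximately.* Let $\mathcal P'$ be $\mathcal P$ reweighted by $(p(1-p))^{m/2}$, and let $\phi'(F)$ be the AME of a function $F(x)$ under $\mathcal P'$. On the signal coordinates,
$$\phi_{\rm sig}=\frac\kappa D\,\phi'\Big(\frac1{|\mathcal A|}\sum_{a\in\mathcal A}f_a\Big),\qquad\kappa=|\mathcal A|\,\mathbb E_{\mathcal P}(p(1-p))^{m/2}\ge\frac1{2(m+1)}.$$
The last inequality holds because $\Pr(|a|=m/2)\ge1/(m+1)$ for both choices of $\mathcal P$.

The law $\mathcal P'$ is either $\mathrm{Beta}(m/2+1,m/2+1)$ or the point mass at $1/2$. In both cases $\mathbb E_{\mathcal P'}[1/(p(1-p))]\le6$. For any random function $F$, Jensen's inequality and (1) give
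$$\mathbb E\|\phi'(F)\|_2^2\le6\sup_p\mathbb E\,\mathbb E_{\mu_p}F^2. \tag{4}$$

There are two errors to control. The first comes from clipping. Fix $\theta^g$, and let $z=\langle\theta^g,x\rangle=\sum_i\theta^g_i(x_i-p)$. Expanding gives $\mathbb E_{\mu_p}z^4\le\rho^4$. Also $|z-h_g|=(|z|-1)_+\le z^2/4$. By (4), the vector $b_g=\phi'(h_g)-\theta^g$ has norm at most $\rho^2$. The $b_g$ are i.i.d., so $e_1=G^{-1}\sum_g(b_g-\mathbb Eb_1)$ satisfies
$$\mathbb E\|e_1\|_2^2\le\rho^4/G\le(\beta/100)^2 .$$

The second comes from the mask and the rounding. Given $\omega$ and $(i_j)$, the functions $f_a-(2+h_g+L)$ are independent across $a\in\mathcal A$, have mean zero pointwise, and are bounded by $2$. Let $e_2$ be $\phi'$ of their average. By (4),
$$\mathbb E\|e_2\|_2^2\le24/|\mathcal A|\le\varepsilon^2\le(\beta/100)^2 .$$

Now define the following function of $(\mathbf Y,\Xi)$:
$$\hat\theta=\frac D\kappa\hat\phi_{\rm sig}-\phi'(L)-\mathbb Eb_1=\bar\theta+e_1+e_2+\frac D\kappa(\hat\phi_{\rm sig}-\phi_{\rm sig}).$$
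By Lemma A.1, the last term has norm at most $3D\varepsilon/\kappa\le\beta/100$, except with probability $2\cdot10^{-5}$.

Let $\Pi$ be the projection onto the centered ball of radius $10\beta$. It is $1$-Lipschitz, and the ball has diameter $20\beta$, so
$$\big(\mathbb E\|\Pi\hat\theta-\Pi\bar\theta\|_2^2\big)^{1/2}\le0.03\beta+20\beta\sqrt{2\cdot10^{-5}}<0.12\beta .$$
The $\theta^g$ are independent and centered with norm at most $\rho$, so $\mathbb E\|\bar\theta\|_2^4\le3\beta^4$. Moreover $\|\Pi\bar\theta-\bar\theta\|_2\le\|\bar\theta\|_2^2/(40\beta)$, which has root mean square below $0.05\beta$. Therefore
$$\mathbb E\|\Pi\hat\theta-\bar\theta\|_2^2<\beta^2/16. \tag{5}$$

*Step 2: less information contradicts (5).* Suppose the lemma fails. The $Gk$ variables $\omega_{gj}$ are independent, so their individual mutual informations with $(\mathbf Y,\Xi)$ sum to at most $I(\omega;\mathbf Y\mid\Xi)$. At least half of them thus have mutual information at most $\frac16\log s$.

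By data processing, guessing $\omega_{gj}$ correctly with probability $3/4$ requires information at least
$$\mathrm{KL}\big(\mathrm{Bernoulli}(3/4)\,\|\,\mathrm{Bernoulli}(1/s)\big)>\tfrac16\log s\qquad(s\ge2).$$
For half of the pairs $(g,j)$, every guess therefore fails with probability at least $1/4$.

The $s$ candidates for a block of $\theta^g$ are at pairwise distance $\alpha\sqrt2$. Whenever the candidate nearest to the posterior mean is wrong, that mean has squared error at least $\alpha^2/2$ on the block. Hence
$$\sum_g\mathbb E\big\|\theta^g-\mathbb E[\theta^g\mid\mathbf Y,\Xi]\big\|_2^2\ge\frac{Gk}2\cdot\frac14\cdot\frac{\alpha^2}2=\frac{G\rho^2}{16}.$$

Given $\Xi$, the random variables of different groups are independent, and each answer involves at most one group. The event that a given answer sequence occurs is an intersection of events, one for each group, even for an adaptive estimator. The groups thus remain independent given $(\mathbf Y,\Xi)$, and their posterior variances add. Every estimate of $\bar\theta$ then has mean squared error at least $\rho^2/(16G)=\beta^2/16$, contradicting (5). ∎

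For $V=1$, this argument uses the estimator's guarantee only on monotone utilities. Part (c) of Theorem 4.1 therefore follows along with (a) and (b).

## B The Lower Bound for Any Number of Rounds

Given $\Xi$ and the earlier answers, each answer has at most $B+1$ possible values. Lemma A.2 gives
$$Q\log(B+1)\ge\tfrac1{12}Gk\log s .$$

For part (a), take $\rho=1/100$, $s=2$, $k=\min\{\lfloor V^2\rfloor,\lfloor N/4\rfloor\}$ and $G=\lfloor\rho^2/\rho_0^2\rfloor$. These are admissible, and they give
$$M_\infty\ge c\,\frac{\min\{V^2,N\}}{\varepsilon^2\log^7(1/\varepsilon)}.$$

For part (b), take the admissible parameters
$$G=1,\qquad\rho=\rho_0,\qquad k=\min\{\lfloor V^2/\rho^2\rfloor,\lfloor N/4\rfloor\},\qquad s=\lfloor N/(2k)\rfloor. \tag{6}$$
If $N\ge(V/\varepsilon)^3$, then $k=\lfloor V^2/\rho^2\rfloor$ and $s\ge N^{1/3}$. Hence
$$M_\infty\ge c\,\frac{V^2\log N}{\varepsilon^{2}\log^7(1/\varepsilon)}.$$

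## C The Lower Bound for One Round

We use the parameters (6) and write $\theta,h$ for $\theta^1,h_1$. The next lemma says that a query chosen in advance reveals only about $\rho^2$ nats on average.

**Lemma C.1.** *For a one-round estimator, $I(\omega;\mathbf Y\mid\Xi)\le C\Lambda^4\rho^2Q+1$.*

*Proof.* Fix the estimator's coins, and hence its queries $(a_q,x_q)$. Discard the queries with $a_q\notin\mathcal A$, whose answers are known. Put $J_0=\lfloor\log_2\rho^{-2}\rfloor\le J$. Then $\rho^2\le2^{-l}$ for $l\le J_0$, and $2^{-J_0}\le2\rho^2$.

*Step 1: cells.* For $0\le l\le J_0$, group the queries into *level-$l$ cells* by the value of $(a,x_{i_1},\dots,x_{i_{2^l}})$. These partitions are nested. Let $x_c$ be the signal part of the first query in cell $c$, and let $\zeta_c$ be the level-$l$ Gaussian shared by its queries.

Call the indices *good* if, for every $l$, any two queries in one level-$l$ cell differ in at most $8\Lambda2^{-l}n$ coordinates. A more distant pair agrees on $2^l$ random indices with probability at most $e^{-8\Lambda}$. Bad indices therefore have probability at most $(J+1)Q^2e^{-8\Lambda}$. Since $e^{-\Lambda}=\varepsilon/Q$ and $\mathbf Y$ has entropy at most $Q\log(B+1)$, they contribute at most $0.1$ to the information. From now on, fix good indices.

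*Step 2: the signal is nearly constant on a cell.* For $u\in\{0,\pm1\}^n$, the variable $\langle\theta,u\rangle$ is a sum over blocks of independent centered terms, each bounded by $2\alpha$. Its variance is at most $\alpha^2|u|/s=\rho^2|u|/n$. If $u$ is the difference of two queries in one level-$l$ cell, then
$$\mathbb E\langle\theta,u\rangle^2\le8\Lambda\rho^22^{-l}\le8\Lambda4^{-l}. \tag{7}$$
For such $u$ and an absolute constant $C_2$,
$$\Pr\big(|\langle\theta,u\rangle|>C_2\Lambda2^{-l}\big)\le2e^{-8\Lambda}. \tag{8}$$
To see this, consider the two cases in (6). If $k=\lfloor V^2/\rho^2\rfloor$, then $\alpha\le2\rho^2\le2^{1-l}$, and Bernstein's inequality applies. Otherwise $k=\lfloor N/4\rfloor$ and $s=2$. At most $|u|$ blocks then contribute, and $\alpha^2|u|\le16\Lambda4^{-l}$, so Hoeffding's inequality applies.

Let $E$ be the event that, for every cell $c$ of every level $l\le J_0$, we have $|\zeta_c|\le1/2$ and $|\langle\theta,x_q-x_c\rangle|\le C_2\Lambda2^{-l}$ for all $q\in c$. By (8) and the Gaussian tail bound, $E$ fails with probability at most $4(J+1)Qe^{-8\Lambda}$.

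For a level-$l$ cell $c$ with ancestors $c_0\supseteq\dots\supseteq c_l=c$, define
$$z_c=h(x_c)+\sum_{j=0}^l2^{-j}\zeta_{c_j}.$$
On $E$, every query $q\in c$ satisfies
$$|h(x_q)+w_{a_q}(x_q)-z_c|\le\delta_l:=(C_2+1)\Lambda2^{-l}.$$
Call $q\in c$ *undecided at level $l$* if $z_c+L(x_q)+\tau_{a_q}$ is within $\delta_l$ of an integer. Otherwise, on $E$, this number determines the answer to $q$. Since $\tau_{a_q}$ is uniform,
$$\Pr(q\text{ is undecided at level }l\mid\omega,\zeta)\le2\delta_l. \tag{9}$$

*Step 3: side information.* Reveal all the $\tau_a$, and reveal $z_c$ for every level-$0$ cell. Then, for $l=1,\dots,J_0$ in order, reveal $z_c$ for each level-$l$ cell containing a query that is undecided at all earlier levels. Call the resulting record $W$. Whether a cell is revealed is determined by the earlier part of the record, and the parent of a revealed cell is revealed.

For a level-$l$ cell $c$ with parent $c'$,
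$$z_c-z_{c'}=\Delta_c+2^{-l}\zeta_c,\qquad\Delta_c=h(x_c)-h(x_{c'}).$$
At level $0$, put $\Delta_c=h(x_c)$, so that $z_c=\Delta_c+\zeta_c$. In either case, $\zeta_c$ is independent of $\omega$ and of everything revealed before $z_c$.

Let $P_0$ be the law of the record when $h$ is replaced by $0$. It does not depend on $\omega$. The chain rule for relative entropy and the formula for Gaussian shifts give
$$I(\omega;W)\le\mathbb E\,\mathrm{KL}(P_{W\mid\omega}\,\|\,P_0)=32\Lambda\sum_{l=0}^{J_0}4^l\sum_{c\text{ at level }l}\mathbb E\big[\Delta_c^2\,\mathbf 1\{c\text{ is revealed}\}\big].$$
Level $0$ contributes at most $32\Lambda\rho^2Q$. For $l\ge1$, (9) shows that a cell with $|c|$ queries is revealed with probability at most $2\delta_{l-1}|c|$, given $\omega$. The variable $\Delta_c$ depends only on $\omega$. Since clipping is $1$-Lipschitz, (7) gives $\mathbb E\Delta_c^2\le16\Lambda\rho^22^{-l}$. Level $l$ therefore contributes at most
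$$32\Lambda\cdot4^l\cdot2\delta_{l-1}Q\cdot16\Lambda\rho^22^{-l}\le C\Lambda^3\rho^2Q .$$
There are $O(\Lambda)$ levels, so $I(\omega;W)\le C\Lambda^4\rho^2Q$.

*Step 4: the remaining answers.* On $E$, the record determines every answer except those of the queries undecided at all levels. The record also identifies these queries. By (9), their expected number is at most $2\delta_{J_0}Q\le C\Lambda\rho^2Q$. Conditioning on whether $E$ holds bounds the conditional entropy by
$$H(\mathbf Y\mid W)\le\log2+\big(C\Lambda\rho^2Q+Q\Pr(E\text{ fails})\big)\log(B+1)\le0.8+C\Lambda^2\rho^2Q .$$
The lemma follows from $I(\omega;\mathbf Y)\le I(\omega;W)+H(\mathbf Y\mid W)$, after averaging over the indices and coins. ∎

By the choice of $\varepsilon_0$ and $C_0$, we have $k\ge100$, so $\frac1{12}k\log s\ge2$. Lemmas A.2 and C.1 now give
$$Q\log^4(Q/\varepsilon)\ge c\,\frac{k\log s}{\rho_0^2}.$$
Either $Q\ge k\log s/\rho_0^2$, or $\log(Q/\varepsilon)=O(\log(k\log N/\varepsilon))$. In both cases,
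$$M_1\ge\frac{c\,k\log s}{\varepsilon^2\log^6(1/\varepsilon)\,\log^4(k\log N/\varepsilon)},\qquad k=\Theta\Big(\min\Big\{\frac{V^2}{\varepsilon^2\log^6(1/\varepsilon)},\,N\Big\}\Big).$$
Using $s\ge2$ proves the one-round lower bound in part (a). Using $s\ge N^{1/3}$ when $N\ge(V/\varepsilon)^3$ proves it in part (b). This completes the proof of Theorem 4.1. ∎
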